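\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{hyperref}

\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\Nc{\mathcal{N}}
\newcommand\Mc{\mathcal{M}}
\newcommand\eps{\varepsilon}
\newcommand\be{\mathbf{e}}
\newcommand\etab{\bar\eta}
\newcommand\inner[1]{\langle #1 \rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\polylog}{polylog}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title{Sharp Thresholds for Tensor Power Method Dynamics\\ in the Overcomplete Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study power iteration on a third order tensor with $k$ random components in dimension $d$. Anandkumar, Ge and Janzamin showed that it finds a component in $O(\log\log d)$ steps if $k=o(d^{1.5})$ and the initial correlation is at least $d^{\beta}\sqrt k/d$. We extend the guarantee to rank $k\le cd^2$, replace $d^\beta$ by a constant when $k\ge d\log d$, and bound the final error. We then locate the threshold exactly, for Gaussian components and $d^{1+\eps}\le k\le d^{2-\eps}$. There is a constant $\kappa_*\in[1,2.11]$, given by an explicit recursion, such that the iteration converges in $O(\log\log d)$ steps above correlation $\kappa_*\sqrt k/d$, while below it the correlation stays $O(\sqrt k/d)$ for $\Omega(\log d)$ steps. For general algorithms that access the tensor through tensor-vector products, the sharp constant is $1/\sqrt2$. A corrected iteration succeeds above it with $O(\log\log d)$ products, and below it every algorithm needs $\Omega(k/d)$ products. We apply the convergence guarantee to multiview mixtures with up to $cd^2$ components.
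\end{abstract}

\section{Introduction}
A symmetric tensor $T\in\R^{d\times d\times d}$ has a CP decomposition with components $a_j\in\R^d$ and weights $\lambda_j\in\R$ if
\begin{equation}\label{eqn:T}
T=\sum_{j\in[k]}\lambda_j\,a_j\otimes a_j\otimes a_j .
\end{equation}
The decomposition is \emph{overcomplete} when $k>d$. The simplest way to look for a component is the \emph{tensor power iteration}
\begin{equation}\label{eqn:power}
x^{(t+1)}=\frac{T(I,x^{(t)},x^{(t)})}{\|T(I,x^{(t)},x^{(t)})\|},
\qquad\text{where}\quad T(I,u,v)=\sum_{j\in[k]}\lambda_j\inner{a_j,u}\inner{a_j,v}a_j .
\end{equation}

Anandkumar, Ge and Janzamin \cite{AGJ17} analyzed this iteration for random overcomplete tensors of rank $k=o(d^{1.5})$. They proved that an initial correlation of $d^\beta\sqrt k/d$ with a component, for a constant $\beta>0$, is amplified to a constant close to one in $O(\log\log d)$ steps. To our knowledge this is still the best guarantee for \eqref{eqn:power} from a weakly correlated start.

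The result leaves two questions. First, $d^{1.5}$ is believed to be the largest rank at which a random tensor can be decomposed in polynomial time without side information. Does a weakly correlated start allow one to pass this barrier? Second, how much initial correlation is really needed? We show that the method works up to rank of order $d^2$, and we determine the correlation required for fast convergence, including the leading constant.

\subsection{Summary of results}\label{sec:summary}
Throughout the paper, $k\ge2$ and
\[
\eta:=\frac{\sqrt k}{d},\qquad \etab:=\frac{\sqrt{k+d\log d}}{d}.
\]
Note that $\etab\le\sqrt2\,\eta$ when $k\ge d\log d$. We take $a_1$ as the target component.

\begin{theorem}[Dynamics up to quadratic rank]\label{thm:main}
For every $\Lambda\ge1$ there are constants $K_0,K_1$ such that the following holds. Let $T$ be as in \eqref{eqn:T}, with the $a_j$ i.i.d.\ uniform on the unit sphere and $0<\max_j|\lambda_j|\le\Lambda|\lambda_1|$. Let $x^{(1)}$ be a unit vector such that $(x^{(1)},a_1)$ is independent of $(a_2,\dots,a_k)$ and
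\[
|\inner{x^{(1)},a_1}|\ \ge\ m\ \ge\ K_0\,\etab .
\]
Then with probability at least $1-d^{-10}$, for every tensor $E$ with $\|E\|\le|\lambda_1|m^2/K_0$, the power iteration on $T+E$ satisfies
\[
\bigl\|x^{(t)}-\sign(\lambda_1)a_1\bigr\|\le K_1\Bigl(\etab+\frac{\|E\|}{|\lambda_1|}\Bigr)
\qquad\text{for all } t\ge K_1\log\log d .
\]
\end{theorem}

The only restriction on the rank is $K_0\etab\le1$, which allows $k\le cd^2$. This is the order at which the $kd$ unknowns begin to outnumber the entries of $T$. The theorem also applies to Gaussian components, after absorbing their norms into the weights. Independence of the start from the other components is used in the proof in \cite{AGJ17} as well. For weights of order one and $k\ge d$, Theorem~\ref{thm:main} contains Theorem~1 of \cite{AGJ17}, and the two compare as follows.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
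\hline
 & Theorem 1 of \cite{AGJ17} & Theorem~\ref{thm:main}\\ \hline
rank & $o(d^{1.5})$ & $cd^2$\\
initial correlation $m$ & $d^\beta\sqrt k/d$ & $K_0\sqrt{k+d\log d}/d$\\
perturbation $\|E\|$ & $o(k/d^2)$ & $m^2/K_0$\\
final error & any constant & $O(\etab+\|E\|)$\\ \hline
\end{tabular}
\end{center}

The next two theorems concern correlations of order $\eta$. We state them in the \emph{Gaussian model with parameter $\mu$}, where $\mu>0$ is a constant. In this model all weights are one, $E=0$, and $x^{(1)}$ is a fixed unit vector. The $a_j$ are independent $\Nc(0,I/d)$ vectors, with $a_1$ conditioned on
\[
\inner{x^{(1)},a_1}=\mu\,\eta .
\]

\begin{theorem}[Sharp threshold for power iteration]\label{thm:sharp}
There is a universal constant $\kappa_*\in[1,2.11]$, defined in \eqref{eqn:kappa}, with the following property. Consider the Gaussian model with $d^{1+\eps}\le k\le d^{2-\eps}$ for a constant $\eps>0$.
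\begin{enumerate}
\item[(i)] If $\mu>\kappa_*$, then w.h.p.\ $\|x^{(t)}-a_1\|\le K\eta$ for all $t\ge K\log\log d$.
\item[(ii)] If $\mu<\kappa_*$, then w.h.p.\ $\max_{j\in[k]}|\inner{x^{(t)},a_j}|\le K\eta$ for all $t\le c\log d$.
\end{enumerate}
Here $c,K>0$ depend only on $\mu$ and $\eps$.
\end{theorem}

One may ask whether a different iteration does better. A \emph{query algorithm} is given $k$, $\mu$, $x^{(1)}$ and the first moment $\sum_ja_j$. It adaptively chooses pairs $(u,v)$, receives the vectors $T(I,u,v)$, and finally outputs a unit vector $\hat x$. It may be randomized, and its computation is unrestricted.

\begin{theorem}[Sharp threshold for all query algorithms]\label{thm:query}
Consider the Gaussian model.
\begin{enumerate}
\item[(i)] If $\mu>1/\sqrt2$ and $d^{1+\eps}\le k\le d^{2-\eps}$, then a constant number of steps of iteration \eqref{eqn:amp}, followed by $O(\log\log d)$ power steps, gives $\|\hat x-a_1\|=O(\eta)$ w.h.p.
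\item[(ii)] If $\mu<1/\sqrt2$, $k\le d^2$ and $k/d\to\infty$, then there is $c=c(\mu)>0$ such that every algorithm making at most $ck/d$ queries has $|\inner{\hat x,a_1}|\le\eta$ w.h.p.
\end{enumerate}
\end{theorem}

Thus the correlation in Theorem~\ref{thm:main} has the optimal order for $k\ge d\log d$. Since $\kappa_*>1/\sqrt2$, plain power iteration does not attain the optimal constant. The negative results have limited horizons: Theorem~\ref{thm:sharp} does not exclude convergence after more than $c\log d$ steps, and Theorem~\ref{thm:query} does not cover algorithms that read the whole tensor.

The proof of Theorem~\ref{thm:main} rescales the iterates so that the signal term is exactly $a_1$. At this scale the effect of every other component contracts, so errors do not accumulate. The proof of Theorem~\ref{thm:sharp} has to deal with a memory effect. The first step maps $\mu$ to $\mu^2/\sqrt3$, but later correlations depend on the whole past. We compute this dependence exactly.

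\subsection{Related work}

\paragraph{Power method for random tensors:}
Local convergence for $k=o(d^{1.5})$ from a constant correlation was proved in \cite{AGJ14}. Sharan and Valiant \cite{SV17} proved convergence from a random start for $k=o(d)$, and also worked with unnormalized iterates. For even order overcomplete tensors, Wu and Zhou \cite{WZ23} showed that a random start needs polynomially many steps. Ge and Ma \cite{GM17} studied the fourth order landscape.

\paragraph{Other decomposition algorithms:}
Without an informative start, polynomial time algorithms reach rank $d^{1.5}/\polylog d$ \cite{MSS16,DDL22}, and Wein \cite{Wein23} gave low-degree evidence of hardness beyond it. Jha, Mazzali and Xu \cite{JMX26} recently reached rank $d^{1.5}\sqrt\ell/\polylog d$ in time $d^{\tilde O(\ell)}$. These results are not comparable with ours, since we assume a correlated start.

\paragraph{Spiked tensor model:}
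Heuristically, our problem resembles tensor PCA with signal strength of order $1/\eta$. In that model, Montanari and Richard \cite{MR14} proved convergence of power iteration from correlation of order $\sqrt\eta$ and predicted the scale $\eta$. They also found the side information threshold for approximate message passing (AMP), and \eqref{eqn:amp} is an adaptation of their algorithm. A sharp analysis of randomly initialized power iteration for tensor PCA is given in \cite{WZ24}. These works assume noise with independent Gaussian entries, up to symmetry. Our noise is a sum of rank-one tensors, each as large as the signal. Theorem~\ref{thm:query}(ii) is in the spirit of the optimality of AMP among first order methods \cite{CMW20}, and of query lower bounds for matrix and tensor PCA \cite{SER18,Query27}.

\paragraph{Techniques:}
We use leave-one-out sequences as in \cite{CCFM19}, and Gaussian conditioning \cite{Bol14,BM11} in a form close to that of \cite{LW22,Ree25}. Our recursion for $\kappa_*$ is a discrete analogue of the correlation and response equations of spherical spin glasses \cite{CK93}. The seminorm $\|\cdot\|_*$ below, and the idea of combining random signs with a split into large and small terms, come from the noise analysis in \cite{AGJ17}. We remove the logarithms from that argument by using order statistics, as in \cite{Men16}. Lemma~\ref{lem:lower} follows the method of \cite{KM15}.

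\subsection{Notation and tensor preliminaries}
We abbreviate $T(I,u,v)$ to $T(u,v)$, and write $T(I,I,u)$ for the matrix of $v\mapsto T(u,v)$. For matrices and tensors, $\|\cdot\|$ is the spectral norm, so $\|E(u,v)\|\le\|E\|\|u\|\|v\|$. The entrywise product is $*$, the coordinate vectors are $\be_i$, and $P_V$, $P_V^\perp$ are the projections onto a subspace $V$ and its complement. We write w.h.p.\ for ``with probability tending to one as $d\to\infty$''. Finally,
\[
B:=[a_2\ \cdots\ a_k],\qquad \|x\|_*:=\|B^\top x\|_\infty,\qquad
S:=\sum_{j\ge2}\lambda_ja_j^{\otimes3},\qquad S_j:=S-\lambda_ja_j^{\otimes3}.
\]

\section{Learning multiview mixtures with quadratically many components}\label{sec:learning}

In the multiview mixture model, a hidden label $h$ equals $j\in[k]$ with probability $\lambda_j$. We observe views $y_l=a_h+\xi_l$ for $l\in[3]$. The noise vectors $\xi_l$ have mean zero and are independent of each other and of $h$. The moment $\E[y_1\otimes y_2\otimes y_3]$ is then the tensor \eqref{eqn:T}. As in \cite{AGJ17}, we run the power iteration on an estimate $T+E$ of this moment, starting from the first view of each sample.

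With this initialization the components need not be rotationally invariant. Call a random unit vector $a$ \emph{$b$-subgaussian} if $a$ and $-a$ have the same law and $\E e^{\inner{a,x}}\le e^{b^2\|x\|^2/(2d)}$ for all $x$. The uniform laws on the sphere and on $\{\pm d^{-1/2}\}^d$ are $1$-subgaussian.

\begin{theorem}[Learning multiview mixture model]\label{thm:mixture}
For all $b,\Lambda\ge1$ there are $K_0,K_1$ such that the following holds. Let the $a_j$ be independent and $b$-subgaussian, let $\lambda_{\max}\le\Lambda\lambda_{\min}$, and let $K_0\etab\le m\le1$. Consider $n\le d^5$ samples $y^{(i)}=a_{h_i}+\xi^{(i)}$ whose labels and noise are independent of the components and satisfy $\|\xi^{(i)}\|\le1/m$. Then with probability at least $1-d^{-5}$, for every $E$ with $\|E\|\le\lambda_{\min}m^2/K_0$ and every $i$, the power iteration on $T+E$ started at $y^{(i)}/\|y^{(i)}\|$ satisfies
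\[
\|x^{(t)}-a_{h_i}\|\le K_1(\etab+\|E\|/\lambda_{\min})\qquad\text{for all }t\ge K_1\log\log d .
\]
\end{theorem}

So a signal-to-noise ratio of order $\etab$ suffices, up to $k=cd^2$. The noise need not be isotropic, and $E$ may depend on the samples. If $K_0$ is large enough, each output is within $1/4$ of its mean, while distinct means are w.h.p.\ more than $1$ apart. Grouping outputs at distance at most $1/2$ then recovers the partition of the samples exactly. When $n\ge\Lambda k\log(kd)$, every component is sampled with probability at least $1-1/d$.

\section{Proof Outline}
In this section we state the main lemmas and deduce the theorems from them. The lemmas and Theorem~\ref{thm:query}(ii) are proved in the Appendix.

\subsection{Convergence up to quadratic rank}
The tensor $S$ has norm of order one, just like the signal. However, its slices are small along every direction that is nearly orthogonal to each of $a_2,\dots,a_k$.

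\begin{lemma}[Uniform bound on slices]\label{lem:slice}
Let the $a_j$ be independent and $b$-subgaussian, with $|\lambda_j|\le\Lambda$, $d\ge3$ and $k\le d^2$. There is $K=K(b,\Lambda)$ such that, with probability at least $1-2e^{-d}$,
\begin{equation}\label{eqn:slice}
\|S(I,I,x)\|\le K\bigl(\etab\|x\|+\|x\|_*\bigr)\qquad\text{for all }x\in\R^d .
\end{equation}
\end{lemma}

To control $\|\cdot\|_*$ along the trajectory, we compare it, for each $j$, with a trajectory that sees neither $a_1$ nor $a_j$. The update is homogeneous, so only the direction of the comparison vector needs to be independent of these two components. Its length may depend on them. The comparison itself is deterministic.

\begin{lemma}[Contraction]\label{lem:contract}
For every $K\ge1$ there are $\delta\in(0,1)$ and $K_1$ with the following property. Let the $a_j$ be unit vectors, $\lambda_1=1$ and $|\lambda_j|\le K$. Suppose that:
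\begin{enumerate}
\item[(a)] the bound \eqref{eqn:slice} holds, and $\|a_1\|_*\le K\etab$;
\item[(b)] for each $j\ge2$ there is a sequence $u^j_{t+1}=S_j(u^j_t,u^j_t)$ with
$|\inner{a_1,u_t^j}|+|\inner{a_j,u_t^j}|\le K\etab\|u_t^j\|$ for $1\le t\le d$;
\item[(c)] $z_1-a_1$ is within distance $\delta$ of a multiple of $u_1^j$, for each $j\ge2$;
\item[(d)] $\etab M\le\delta^2$ and $\|E\|M^2\le\delta^2$ for some $M\ge\max\{2,\|z_1\|\}$.
\end{enumerate}
Then the power iteration on $T+E$ started at $\pm z_1/\|z_1\|$ satisfies $\|x^{(t)}-a_1\|\le K_1(\etab+\|E\|)$ for all $t\ge K_1\log\log d$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Dividing the tensor by $\lambda_1$ multiplies each iterate after the first by $\sign(\lambda_1)$, so assume $\lambda_1=1$. For large $K_0$, the condition $K_0\etab\le1$ forces $k\le d^2$ and $d$ large. Condition on $(x^{(1)},a_1)$ and write
\[
z_1:=x^{(1)}/\inner{x^{(1)},a_1}=a_1+v,\qquad v\perp a_1 .
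\]
Take $u_1^j=v$ for every $j$, so that (c) holds.

The vector $u_t^j$ is independent of $a_j$. Its law is also invariant under the orthogonal maps that fix $v$. Hence the law of $(\inner{a_1,u_t^j},\|u_t^j\|)$ is unchanged if $a_1$ is replaced in the inner product by an independent uniform unit vector in $v^\perp$. By subgaussian tail bounds, each inner product in (b) is $O(\sqrt{\log d/d})\|u_t^j\|$ except with probability $d^{-15}$. The same holds for each $\inner{a_j,a_1}$. A union bound and Lemma~\ref{lem:slice} give (a) and (b), with $K=K(\Lambda)$ and probability at least $1-d^{-10}$. Finally, (d) holds with $M=2/m$ once $K_0\ge4/\delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixture}]
Condition on the labels and the noise, fix $i$, and relabel so that $h_i=1$. Repeat the previous proof with $z_1=y^{(i)}$, $u_1^j=\xi^{(i)}$ and $M=2/m$. Now $u_t^j$ is independent of both $a_1$ and $a_j$, so (b) needs no rotational invariance. Take a union bound over $i$.
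\end{proof}

\subsection{Dynamics at the critical scale}
We treat power iteration and its corrected version together. Let $\bar s:=k^{-1/2}\sum_{j\in[k]}a_j$.

\begin{definition}[Scheme]
Let $\rho_t$, $\nu_t$ $(t\ge1)$ and $R_{t,r}$ $(1\le r<t)$ be real numbers that do not depend on $d$. Define recursively
\begin{align}
\sigma_t&=\nu_t+\sum_{r<t}R_{t,r},&
C_{t,t'}&=\rho_t\rho_{t'}+\sigma_t\sigma_{t'}+2\sum_{r<t,\ r'<t'}R_{t,r}R_{t',r'}C_{r,r'}^2,\label{eqn:C}\\
\pi_t&=\sum_{r<t}R_{t,r}\mu_r^2,&\mu_t&=\rho_t\mu+\pi_t .\label{eqn:mu}
\end{align}
The numbers form a \emph{scheme} if $C_{t,t}=1$ and $\sum_r|R_{t,r}|\le1$ for all $t$. The iterates of the scheme are
\begin{equation}\label{eqn:scheme}
x_t=\rho_tx^{(1)}+\nu_t\bar s+\sum_{r<t}R_{t,r}\bigl(\eta^{-1}T(x_r,x_r)-\Mc_r(x)\bigr),
\end{equation}
where the memory term of a sequence $x=(x_t)$ is $\Mc_r(x):=2\sigma_rx_r+4\sum_{l<r}R_{r,l}C_{r,l}x_l$.
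\end{definition}

By induction and the Schur product theorem, the matrices $(C_{t,t'})$ and $(C_{t,t'}^2)$ are positive semidefinite. In a scheme we therefore have $|C_{t,t'}|,|\rho_t|,|\sigma_t|\le1$ and $|\nu_t|\le2$.

\begin{lemma}[State evolution]\label{lem:SE}
Consider a scheme in the Gaussian model with $d^{1+\eps}\le k\le d^{2-\eps}$.
\begin{enumerate}
\item[(a)] If $\sup_t|\mu_t|<\infty$, there is $c>0$ such that w.h.p., uniformly in $t\le c\log d$,
\[
\|x_t\|=1+o(1),\qquad\inner{a_1,x_t}=(\mu_t+o(1))\eta,\qquad\|x_t\|_*=o(\eta).
\]
\item[(b)] If $\mu_t>0$ and $\mu_{t+1}/\mu_t\to\infty$, there are constants $t_0,K$ such that w.h.p.\ the power iteration started at $x_{t_0}/\|x_{t_0}\|$ is within $K\eta$ of $a_1$ at all times after $K\log\log d$.
\end{enumerate}
\end{lemma}

\paragraph{The scheme of power iteration:}
Take $\rho_1=1$, $\rho_t=0$ for $t\ge2$, and $\nu_t=0$ for all $t$. Write $R_t$ for the row $(R_{t,r})_r$, padded with zeros. Let $R_1=0$ and
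\begin{equation}\label{eqn:R}
L_tR_{t+1}=\be_t+2\sigma_tR_t+4\sum_{r<t}R_{t,r}C_{t,r}R_r,
\end{equation}
where $L_t>0$ is chosen so that $C_{t+1,t+1}=1$. These numbers do not depend on $\mu$. We define
\begin{equation}\label{eqn:kappa}
\kappa_*:=\sup\Bigl\{\mu>0:\ \text{the sequence }\ \mu_1=\mu,\ \ \mu_t=\sum_{r<t}R_{t,r}\mu_r^2\ \ (t\ge2)\ \text{ is bounded}\Bigr\}.
\end{equation}
For example, $\mu_2=\mu_1^2/\sqrt3$ and $\mu_3=(\mu_2^2+\frac23\mu_1^2)/\sqrt{17/3}$. The first few terms suggest $\kappa_*\approx1.5$, but we prove only the bounds stated in Theorem~\ref{thm:sharp}.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By induction, all $R_{t,r}$ and $C_{t,r}$ are nonnegative. Consider the seminorm given by $|y|^2=\sum_{r,r'}y_ry_{r'}(1+2C_{r,r'}^2)$. For $t\ge2$, \eqref{eqn:C} says that $|R_t|^2=C_{t,t}=1$. So $L_t$ is the seminorm of the right side of \eqref{eqn:R}. As the kernel has entries in $[1,3]$, we get
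\[
1/\sqrt3\le\sigma_t\le1\quad(t\ge2),\qquad\sqrt3\le L_t\le\sqrt3+2+4<8 .
\]
In particular these numbers form a scheme, and $R_{t+1,t}=1/L_t>1/8$.

Put $Z_r=\eta^{-1}T(x_r,x_r)-\Mc_r(x)$, so that $x_t=\sum_rR_{t,r}Z_r$ for $t\ge2$. The vector $x_1$ has coefficient zero in every $\Mc_t(x)$, because $\sigma_1=0$ and $C_{t,1}=0$ for $t\ge2$. Hence \eqref{eqn:R} gives
\[
L_tx_{t+1}=Z_t+\Mc_t(x)=\eta^{-1}T(x_t,x_t).
\]
Thus $x_t/\|x_t\|$ is exactly the power iterate $x^{(t)}$.

Each $\mu_t$ is positive and increasing in $\mu$. For $\mu<\kappa_*$ the sequence is therefore bounded, and Lemma~\ref{lem:SE}(a) gives (ii). For $\mu>\kappa_*$ some term exceeds $8$. Since $\mu_{t+1}\ge\mu_t^2/8$, it follows that $\mu_{t+1}/\mu_t\to\infty$, and Lemma~\ref{lem:SE}(b) gives (i).

It remains to bound $\kappa_*$. If $\mu\le1$, then $\sigma_t\le1$ gives $\mu_t\le1$ for all $t$. If $\mu\ge2.11$, then $\sigma_t\ge1/\sqrt3$ gives $\mu_t\ge\mu$ for all $t$. In that case, using $y^2/8\ge y-2$,
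\[
\mu_{t+1}\ \ge\ \frac{\mu_t^2-\mu^2}{8}+\frac{\mu^2}{\sqrt3}
\ \ge\ \mu_t-2+\Bigl(\frac1{\sqrt3}-\frac18\Bigr)\mu^2\ \ge\ \mu_t+0.01 .\qedhere
\]
\end{proof}

\paragraph{The corrected iteration:}
Let $\Phi_0=0$ and $\Phi_{t+1}=\mu^2+\Phi_t^2/2$. Starting from $z_0=0$ and $z_1=\mu x^{(1)}$, set
\begin{equation}\label{eqn:amp}
z_{t+1}=\mu x^{(1)}+\frac{T(z_t,z_t)}{2\eta}-\frac{\Phi_t}{2}\,\bar s-\Phi_{t-1}z_{t-1}.
\end{equation}
This update adds the start back at every step, and it subtracts the mean direction and the memory term. Each step costs one query.

\begin{proof}[Proof of Theorem~\ref{thm:query}(i)]
Take $\rho_t=\mu/\sqrt{\Phi_t}$ and $R_{t+1,t}=-\nu_{t+1}=\Phi_t/(2\sqrt{\Phi_{t+1}})$, with all other coefficients zero. Note that $R_{t+1,t}\le1/\sqrt2$. Induction in \eqref{eqn:C} and \eqref{eqn:mu} gives
\[
\sigma_t=0,\qquad C_{t,t}=1,\qquad C_{t+1,t}=\sqrt{\Phi_t/\Phi_{t+1}},\qquad\mu_t=\sqrt{\Phi_t}.
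\]
So this is a scheme, and substituting in \eqref{eqn:scheme} shows that $z_t=\sqrt{\Phi_t}\,x_t$. Since $\Phi_{t+1}-\Phi_t\ge\mu^2-1/2>0$, we have $\Phi_t\to\infty$ and hence $\Phi_{t+1}/\Phi_t\to\infty$. Now apply Lemma~\ref{lem:SE}(b).
\end{proof}

\subsection{Conditional distributions}
Both Lemma~\ref{lem:SE} and the query lower bound use the following description of a Gaussian matrix that is explored adaptively. It involves no inverse Gram matrices, so nearly dependent iterates cause no difficulty.

\begin{lemma}[Iterative conditioning]\label{lem:cond}
Let $X\in\R^{d\times\ell}$ have i.i.d.\ $\Nc(0,1/d)$ entries. In round $i\in[n]$, choose $q_i\in\R^d$ and observe $X^\top q_i$, then choose $w_i\in\R^\ell$ and observe $Xw_i$. Suppose that each query is determined by the earlier answers, and is either zero or a unit vector orthogonal to the earlier queries on its side.

On an enlarged probability space there are mutually independent vectors $g_i\sim\Nc(0,I_\ell/d)$, $h_i\sim\Nc(0,I_d/d)$, and an $n\times n$ matrix $\Delta$ with i.i.d.\ $\Nc(0,1/d)$ entries (not independent of these vectors), such that the following holds at every stage. Let $V,W$ be the spans of the $q_i$ and of the $w_l$ queried so far, and let
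\[
\Gamma=\sum_ig_iq_i^\top,\qquad H=\sum_lh_lw_l^\top,\qquad\Xi=\sum_{i,l}\Delta_{il}q_iw_l^\top,
\]
with sums over those queries. Then
\begin{equation}\label{eqn:cond}
X^\top u=(\Gamma+H^\top-\Xi^\top)u\quad(u\in V),\qquad Xf=(\Gamma^\top+H-\Xi)f\quad(f\in W).
\end{equation}
If $q_1\ne0$, then $g_1=X^\top q_1$, and $\Delta$ is independent of $g_1$.
\end{lemma}

For Lemma~\ref{lem:SE}, this describes the iterates up to an error that is a small negative power of $d$. That is not enough, because the correlation we must track has order $\eta$ and may be much smaller than the error. We therefore run an auxiliary system in which the signal is amplified above the error. Both systems respond almost linearly to the signal, so the answer can be scaled back down.

For Theorem~\ref{thm:query}(ii), we simulate the algorithm by queries to the factor matrix. Equation \eqref{eqn:cond} shows that the correlation gained about $a_1$ is essentially at most $\|P_W\be_1\|$. The space $W$ consists of quadratic functions on $V$, evaluated at the components. This gives roughly $\|P_W\be_1\|\le\|P_Va_1\|^2/(\sqrt2\,\eta)$, which explains the constant $1/\sqrt2$.

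\section{Conclusion}
From a weakly correlated start, tensor power iteration works up to rank of order $d^2$. In the Gaussian model its threshold for fast convergence is $\kappa_*\sqrt k/d$, and the best threshold attainable with few tensor-vector products is $\sqrt{k/2}/d$. It remains open how power iteration behaves after $c\log d$ steps when $1/\sqrt2\le\mu<\kappa_*$, and whether the two constants persist for non-Gaussian components.

\appendix

\section{Analysis of the Contraction Argument}
We prove Lemma~\ref{lem:contract}. Constants in $O(\cdot)$ depend only on $K$, and $\delta$ is small in terms of them. By (d), $d$ is then large. Define
\begin{equation}\label{eqn:z}
z_{t+1}:=\frac{(T+E)(z_t,z_t)}{\inner{a_1,z_t}^2}=a_1+\theta_t(S+E)(z_t,z_t),\qquad\theta_t:=\inner{a_1,z_t}^{-2}.
\end{equation}
We will see that $\inner{a_1,z_t}$ stays close to one. Hence $x^{(t)}=z_t/\|z_t\|$ for $t\ge2$. Note that each $S_j$ satisfies \eqref{eqn:slice} with constant $2K$.

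\paragraph{Induction hypothesis:}
Put $\omega=\delta^2/M\ge\etab$, $\delta_1=\delta$ and $\delta_{t+1}=\max\{\delta_t^{5/4},\sqrt{2\omega}\}$. Then $2\omega\le\delta_t^2\le\delta^2$. We claim that for $t\le d$ and all $j\ge2$,
\begin{equation}\label{eqn:hyp}
\omega\|z_t\|\le\delta_t^2,\qquad z_t=a_1+v_t^j+r_t^j\quad\text{with}\quad v_t^j\in\R u_t^j,\quad\|r_t^j\|\le\delta_t .
\end{equation}
For $t=1$ this follows from (c) and (d).

\paragraph{Inductive step:}
Assume \eqref{eqn:hyp}. Then $\omega\|v_t^j\|\le\omega\|z_t\|+2\omega\le2\delta_t^2$. So (a) and (b) give
\[
|\inner{a_1,z_t}-1|\le2K\delta_t^2+\delta_t\le2\delta_t,\qquad
|\inner{a_j,z_t}|\le K\omega+2K\delta_t^2+\delta_t\le2\delta_t .
\]
Thus $\theta_t\le2$ and $\|z_t\|_*\le2\delta_t$. Since $\|z_t\|\le M$, we also have $\|E\|\|z_t\|^2\le\omega\|z_t\|\le\delta_t^2$.

Fix $j$ and abbreviate $z=z_t$, $v=v_t^j$, $r=r_t^j$. The slice bound gives
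\[
\|S_j(I,I,z)\|=O(\delta_t),\qquad\|S_j(I,I,r)\|=O(\delta_t),\qquad\|S_j(I,I,a_1)\|=O(\omega).
\]
Set $v_{t+1}^j=\theta_tS_j(v,v)$, which is a multiple of $u_{t+1}^j$. Substituting $v=z-a_1-r$ and using \eqref{eqn:z}, the new remainder is
\[
r_{t+1}^j=\theta_t\Bigl(\lambda_j\inner{a_j,z}^2a_j+E(z,z)+S_j(a_1,2z-a_1-2r)+2S_j(z,r)-S_j(r,r)\Bigr).
\]
Each of the five terms has norm $O(\delta_t^2)$. Hence $\|r_{t+1}^j\|\le\delta_t^{5/4}\le\delta_{t+1}$. Next, \eqref{eqn:slice}, \eqref{eqn:z} and $\|z_t\|\ge1/2$ give
\begin{equation}\label{eqn:shrink}
\|z_{t+1}-a_1\|=O(\delta_t\|z_t\|).
\end{equation}
Therefore $\omega\|z_{t+1}\|\le\omega+O(\delta_t^3)\le\max\{2\omega,\delta_t^{5/2}\}=\delta_{t+1}^2$. This proves \eqref{eqn:hyp}.

\paragraph{Local convergence:}
Since $\omega\ge d^{-1/2}$, we have $\delta_t^2=2\omega$ at some time $t=O(\log\log d)$. At that time $\|z_t\|\le2$, and \eqref{eqn:shrink} gives $\|z_{t+1}-a_1\|=O(\delta)$.

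From then on write $e_t=z_t-a_1$. By \eqref{eqn:z},
\[
e_{t+1}=\theta_t\bigl(S(a_1,a_1+2e_t)+S(e_t,e_t)+E(z_t,z_t)\bigr).
\]
By (a), there is $K'=O(1)$, $K'\ge2$, such that whenever $\|e_t\|\le1/4$,
\[
K'\|e_{t+1}\|\le\max\bigl\{K'^2(\etab+\|E\|),\ (K'\|e_t\|)^2\bigr\}.
\]
For small $\delta$, both $K'^2(\etab+\|E\|)$ and the initial value of $K'\|e_t\|$ are at most $1/2$. So after $O(\log\log d)$ further steps we have $\|e_t\|\le K'(\etab+\|E\|)$, and this persists forever. Normalizing $z_t$ at most doubles the error. \qed

\section{Analysis of State Evolution}
We prove Lemma~\ref{lem:SE}. Let $\gamma=d^{-\eps/6}$. Then $\eta$, $\sqrt{d/k}$ and $d^{-1/2}$ are all at most $\gamma^3$, and for large $d$,
\begin{equation}\label{eqn:small}
\frac{(\log d)^2}{\sqrt d\,\eta}=(\log d)^2\sqrt{d/k}\le\gamma^2 .
\end{equation}
We work up to a horizon $N\le c\log d$, and assume that $\mu$ and $|\mu_1|,\dots,|\mu_N|$ are at most a constant $\bar\mu$. Constants in $O(\cdot)$ and the constants $K_3\le K_4\le K_5$ below may depend on $\bar\mu$, but not on $t$ or $d$. We choose $c\le1$ so that $K_5^N\le\gamma^{-1/2}$.

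\subsection{A forced system}
Let $G=S/\eta$ and $s=k^{-1/2}\sum_{j\ge2}a_j$. Given vectors $p_t$, consider the system
\begin{equation}\label{eqn:forced}
x_t=\rho_tx^{(1)}+\nu_ts+\sum_{r<t}R_{t,r}\bigl(G(x_r,x_r)-\Mc_r(x)\bigr)+p_t .
\end{equation}
The iterates \eqref{eqn:scheme} solve it with
\begin{equation}\label{eqn:trueforce}
p_t=\Bigl(\nu_tk^{-1/2}+\eta^{-1}\sum_{r<t}R_{t,r}\inner{a_1,x_r}^2\Bigr)a_1 .
\end{equation}

W.h.p.\ all $\|a_j\|$ equal $1+O(\eta)$. Apply Lemma~\ref{lem:slice} to the directions of $a_2,\dots,a_k$, conditionally on their norms. Since $\etab=(1+o(1))\eta$, w.h.p.
\begin{equation}\label{eqn:G}
\|G(u,v)\|\le K\bigl(\|u\|+\|u\|_*/\eta\bigr)\|v\|\qquad\text{for all }u,v,
\end{equation}
with $K$ absolute. We work on these events. Call $u$ \emph{tame} if $\|u\|\le3$ and $\|u\|_*\le3\eta$. If $\|u\|\le2$ and $\|u\|_*\le\eta$, then every vector within distance $\eta$ of $u$ is tame.

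Let $x$ and $\tilde x$ solve \eqref{eqn:forced} with forces $p$ and $\tilde p$, and let $\zeta=\tilde x-x$. Then
\begin{equation}\label{eqn:diff}
\zeta_t=\tilde p_t-p_t+\sum_{r<t}R_{t,r}\bigl(G(x_r+\tilde x_r,\zeta_r)-\Mc_r(\zeta)\bigr).
\end{equation}
So there is an \emph{absolute} constant $K_2\ge2$ such that, if $x_r$ and $\tilde x_r$ are tame for all $r<t$,
\begin{equation}\label{eqn:stable}
\|\zeta_t-(\tilde p_t-p_t)\|\le K_2\max_{r<t}\|\zeta_r\| .
\end{equation}

For $\tau\ge0$, let $x_t(\tau)$ be the solution of \eqref{eqn:forced} with $p_t=\tau\pi_ta_1$. For $j\ge2$, let $x_t^j(\tau)$ be the solution of the same system after deleting $a_j$ from $G$ and $s$.

\begin{lemma}\label{lem:forced}
There is $K_3\ge K_2$ such that for each deterministic $\tau\in[0,\gamma]$, w.h.p.\ the following holds for all $t\le N$ and $j\ge2$. The three numbers
\[
\|x_t(\tau)\|^2-1,\qquad\inner{x^{(1)},x_t(\tau)}-\rho_t,\qquad\inner{a_1,x_t(\tau)}-\tau\pi_t
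\]
are $O(K_3^t\gamma^2)$, and
\begin{equation}\label{eqn:deloc}
\|x_t(\tau)\|_*\le\frac{\log d}{\sqrt d},\qquad\|x_t(\tau)-x_t^j(\tau)\|\le\frac1{\sqrt d}.
\end{equation}
\end{lemma}

\begin{proof}
Write $x_t=x_t(\tau)$ and condition on $a_1$. In $\R^{k-1}$, define
\[
f_0=k^{-1/2}\mathbf 1,\qquad f_t=\eta^{-1}(B^\top x_t)*(B^\top x_t),\qquad\varphi_t=\nu_tf_0+\sum_{1\le r<t}R_{t,r}f_r .
\]
Then $s=Bf_0$ and $G(x_t,x_t)=Bf_t$. Apply Lemma~\ref{lem:cond} to $B$ with $N+1$ rounds, obtained by orthonormalizing the pairs $(0,f_0),(x_1,f_1),\dots,(x_N,f_N)$. Let $V,W,\Gamma,H,\Xi$ refer to the final stage, and put $F(u,v)=\eta^{-1}(\Gamma u)*(\Gamma v)$.

\paragraph{Gaussian estimates:}
W.h.p.\ each of $\|\Xi\|$, $\|H^\top H-P_W\|$, $\|H^\top x^{(1)}\|$, $\|H^\top a_1\|$ and $\|\Gamma^\top f_0\|$ is $O(\gamma^2)$, and for all $u,v,u',v'\in V$ of norm at most $2$,
\begin{align}
\|\Gamma u\|_\infty&\le(\log d)^2/\sqrt d,\label{eqn:inf}\\
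\inner{F(u,v),f_0}&=\inner{u,v}+O(\gamma^2),\label{eqn:w2}\\
\inner{\Gamma u',F(u,v)}&=O(\gamma^2),\label{eqn:w3}\\
\inner{F(u,v),F(u',v')}&=\inner{u,v}\inner{u',v'}+\inner{u,u'}\inner{v,v'}+\inner{u,v'}\inner{v,u'}+O(\gamma^2).\label{eqn:w4}
\end{align}
Indeed, \eqref{eqn:inf} follows from $\max_i\|g_i\|_\infty=O(\sqrt{\log d/d})$. For the other estimates, expand in the bases $(q_i)$ and $(w_l)$. There are $O((\log d)^4)$ coefficients. Each is an entry of $\Delta$ or a sum of independent Gaussian monomials in the $g_i$ or $h_l$. By Wick's formula, each differs from its claimed value by $O(d^{-1/2})=O(\gamma^3)$ in root mean square. By Chebyshev's inequality, w.h.p.\ all these differences are at most $\gamma^{5/2}$, and summing them gives the estimates. They hold for all coefficient vectors, so the vectors $u,v,u',v'$ may depend on $B$.

Since $x_t^j$ is independent of $a_j$, we also have w.h.p.
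\begin{equation}\label{eqn:loo}
|\inner{a_j,x_t^j}|\le4\sqrt{\log d/d}\;\|x_t^j\|\qquad\text{for all }j\ge2,\ t\le N .
\end{equation}

\paragraph{Induction hypothesis:}
Let $\alpha_t=K_3^t\gamma^2$, and define $e_t$ by
\begin{equation}\label{eqn:rep}
x_t=\rho_tx^{(1)}+\tau\pi_ta_1+H\varphi_t+e_t .
\end{equation}
The hypothesis at time $t$ is that, for all $1\le r,r'\le t$,
\[
\|e_r\|\le\alpha_t,\qquad|\inner{x_r,x_{r'}}-C_{r,r'}|\le\alpha_t,\qquad\text{\eqref{eqn:deloc} holds at time }r .
\]
It is empty for $t=0$. We assume it for some $t<N$ and prove it for $t+1$. Sums over the past cost only constant factors, because $\sum_r|R_{t,r}|\le1$.

\paragraph{Inner products of the $f_r$:}
For $1\le r\le t$ put $D_r=B^\top x_r-\Gamma x_r$. By \eqref{eqn:cond}, $D_r=(H-\Xi)^\top x_r$, so $\|D_r\|=O(1)$. By \eqref{eqn:small}, \eqref{eqn:deloc} and \eqref{eqn:inf},
\[
\|f_r-F(x_r,x_r)\|=\eta^{-1}\|(B^\top x_r+\Gamma x_r)*D_r\|=O(\gamma^2).
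\]
Now \eqref{eqn:w2} and \eqref{eqn:w4} give $\inner{f_r,f_0}=1+O(\alpha_t)$ and $\inner{f_r,f_{r'}}=1+2C_{r,r'}^2+O(\alpha_t)$. Also $\|f_0\|^2=1-1/k$. Comparing with \eqref{eqn:C}, we obtain
\begin{equation}\label{eqn:phi}
\inner{\varphi_r,\varphi_{r'}}=C_{r,r'}-\rho_r\rho_{r'}+O(\alpha_t)\qquad\text{for }r,r'\le t+1 .
\end{equation}
In particular $\|\varphi_r\|=O(1)$. Applying $(H-\Xi)^\top$ to \eqref{eqn:rep} then gives $\|D_r-\varphi_r\|=O(\alpha_t)$ for $r\le t$.

\paragraph{The memory term:}
For $1\le r\le t$ and a unit vector $u\in V$, expand the square in $f_r$ to get
\[
\inner{u,\Gamma^\top f_r}=\inner{\Gamma u,F(x_r,x_r)}+2\inner{F(u,x_r),D_r}+\eta^{-1}\inner{\Gamma u,D_r*D_r}.
\]
The first term is $O(\gamma^2)$ by \eqref{eqn:w3}. The last is at most $\eta^{-1}\|\Gamma u\|_\infty\|D_r\|^2=O(\gamma^2)$ in absolute value. In the middle term, $\|F(u,x_r)\|=O(1)$, so we may replace $D_r$ by $\varphi_r$ at a cost of $O(\alpha_t)$. By \eqref{eqn:w2} and \eqref{eqn:w4},
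\begin{align*}
\inner{u,\Gamma^\top f_r}
&=2\nu_r\inner{u,x_r}+2\sum_{l<r}R_{r,l}\bigl(\inner{u,x_r}+2C_{r,l}\inner{u,x_l}\bigr)+O(\alpha_t)\\
&=\inner{u,\Mc_r(x)}+O(\alpha_t).
\end{align*}
Both $\Gamma^\top f_r$ and $\Mc_r(x)$ lie in $V$, so they differ by $O(\alpha_t)$ in norm. By \eqref{eqn:cond} and \eqref{eqn:forced},
\[
e_{t+1}=\nu_{t+1}(\Gamma^\top-\Xi)f_0+\sum_{1\le r\le t}R_{t+1,r}\bigl((\Gamma^\top-\Xi)f_r-\Mc_r(x)\bigr),
\]
and hence $\|e_{t+1}\|=O(\alpha_t)$. Then \eqref{eqn:rep} and \eqref{eqn:phi} give, for $r,r'\le t+1$,
\[
\inner{x_r,x_{r'}}=C_{r,r'}+O(\alpha_t+\tau\eta+\tau^2)=C_{r,r'}+O(\alpha_t).
\]
For large $K_3$, these errors are at most $\alpha_{t+1}$.

\paragraph{Correlation with the other components:}
The sequence $x^j$ solves the full system \eqref{eqn:forced} with force
\[
\tau\pi_ra_1-\Bigl(\nu_rk^{-1/2}+\eta^{-1}\sum_{l<r}R_{r,l}\inner{a_j,x_l^j}^2\Bigr)a_j
\]
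at time $r$. Both $x_r$ and $x_r^j$ are tame for $r\le t$. By \eqref{eqn:loo}, the two forces differ by $O(\log d/\sqrt k)$ up to time $t+1$. Iterating \eqref{eqn:stable} and using \eqref{eqn:small},
\[
\|x_{t+1}-x_{t+1}^j\|=O\bigl(K_2^{t+1}\log d/\sqrt k\bigr)\le1/\sqrt d .
\]
Together with \eqref{eqn:loo}, this gives $|\inner{a_j,x_{t+1}}|\le\log d/\sqrt d$ and completes the induction. The estimates for $\inner{x^{(1)},x_t}$ and $\inner{a_1,x_t}$ follow from \eqref{eqn:rep}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:SE}(a)}
Apply Lemma~\ref{lem:forced} with $\tau=0,\eta,\gamma$. All three trajectories are tame.

\paragraph{Scaling the signal down:}
For $\tau\in\{\eta,\gamma\}$ let $y_t^\tau=(x_t(\tau)-x_t(0))/\tau$. By \eqref{eqn:stable}, $\|y_t^\tau\|=O(K_2^t)$. By \eqref{eqn:diff},
\[
y_t^\tau=\pi_ta_1+\sum_{r<t}R_{t,r}\bigl(2G(x_r(0),y_r^\tau)-\Mc_r(y^\tau)\bigr)+\sum_{r<t}R_{t,r}G(\tau y_r^\tau,y_r^\tau).
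\]
We have $\|\tau y_r^\tau\|=O(K_2^r\gamma)$, and $\|\tau y_r^\tau\|_*\le2\gamma^2\eta$ by \eqref{eqn:small} and \eqref{eqn:deloc}. So the last sum has norm $O(K_2^{2t}\gamma)$ by \eqref{eqn:G}. The remaining linear recursion is the same for both values of $\tau$. Therefore
\[
\|y_t^\eta-y_t^\gamma\|\le K_2\max_{r<t}\|y_r^\eta-y_r^\gamma\|+O(K_2^{2t}\gamma),
\]
which gives $\|y_t^\eta-y_t^\gamma\|=O(K_2^{2t}\gamma)$. Lemma~\ref{lem:forced} shows that $\inner{a_1,y_t^\gamma}=\pi_t+O(K_3^t\gamma)$.

The vector $x_t(0)$ is independent of $a_1$, and $a_1$ is $\mu\eta x^{(1)}$ plus a Gaussian vector orthogonal to $x^{(1)}$. So w.h.p., for all $t\le N$,
\[
\inner{a_1,x_t(0)}=\mu\eta\inner{x^{(1)},x_t(0)}+O(\log d/\sqrt d)=\eta\bigl(\mu\rho_t+O(K_3^t\gamma^2)\bigr).
\]
Since $x_t(\eta)=x_t(0)+\eta y_t^\eta$, there is $K_4$ such that
\begin{equation}\label{eqn:overlap}
|\inner{a_1,x_t(\eta)}-\mu_t\eta|\le K_4^t\gamma\eta\qquad\text{for }t\le N .
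\end{equation}

\paragraph{The true iterates:}
Now let $x_t$ denote the iterates \eqref{eqn:scheme}. We claim that $\|x_t-x_t(\eta)\|\le K_5^t\gamma\eta$ for $t\le N$. Suppose this holds at all times $r<t$. Then those $x_r$ are tame, and \eqref{eqn:overlap} gives $\inner{a_1,x_r}=\eta(\mu_r+O(K_5^r\gamma))$. Also $k^{-1/2}=\eta d/k\le\gamma\eta$. So the force \eqref{eqn:trueforce} differs from $\eta\pi_ta_1$ by $O(K_5^{t-1}\gamma\eta)$, with an implied constant that does not depend on $K_5$. For large $K_5$, \eqref{eqn:stable} gives the claim at time $t$.

As $K_5^N\gamma\le\gamma^{1/2}$, part (a) follows from the claim, \eqref{eqn:overlap} and Lemma~\ref{lem:forced}. \qed

\subsection{Proof of Lemma~\ref{lem:SE}(b)}
We apply Lemma~\ref{lem:contract} to the unit vectors $a_j/\|a_j\|$, with weights $\|a_j\|^3/\|a_1\|^3$ and $E=0$. If $u$ is independent of $a_1$, then $|\inner{a_1,u}|\le(\mu\eta+6\sqrt{\log d/d})\|u\|$ except with probability $2d^{-18}$. As in the proof of Theorem~\ref{thm:main}, conditions (a) and (b) of that lemma therefore hold w.h.p.\ whenever each $u_1^j$ depends only on the components other than $a_1$ and $a_j$. The constant $K$ depends only on $\mu$. Let $\delta$ be the corresponding constant.

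Since $|\pi_t-\mu_t|\le\mu$, we have $\pi_t\to\infty$ and $\pi_{t+1}/\pi_t\to\infty$. The constant $K_2$ is absolute, so we can fix $t_0$ with
\[
\pi_{t_0}\ge3/\delta^2,\qquad\sum_{r<t_0}K_2^{t_0-r}|\pi_r|\le\delta\,\pi_{t_0}/2 .
\]
The preceding arguments apply with the fixed horizon $N=t_0$. They show that w.h.p., for $t\le t_0$, the vectors $x_t$ and $x_t(0)$ are tame, $\|x_t\|=1+o(1)$, and the force \eqref{eqn:trueforce} equals $(\pi_t+o(1))\eta a_1$. Iterating \eqref{eqn:stable} gives
\[
\|x_{t_0}-x_{t_0}(0)-\eta\pi_{t_0}a_1\|\le\eta\Bigl(\sum_{r<t_0}K_2^{t_0-r}|\pi_r|+o(1)\Bigr)\le\bigl(\delta/2+o(1)\bigr)\eta\pi_{t_0}.
\]
Take
\[
z_1=\frac{x_{t_0}}{\eta\pi_{t_0}\|a_1\|},\qquad u_1^j=x_{t_0}^j(0),\qquad M=\frac2{\eta\pi_{t_0}} .
\]
The vector $u_1^j$ does not depend on $a_1$ or $a_j$, and $\|u_1^j-x_{t_0}(0)\|\le d^{-1/2}=o(\eta)$. This gives condition (c). Condition (d) holds because $\etab M=(2+o(1))/\pi_{t_0}\le\delta^2$. Lemma~\ref{lem:contract} and $\|a_1\|=1+O(\eta)$ finish the proof. \qed

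\section{Additional Arguments for the Query Lower Bound}

For a symmetric matrix $Q$ and $b\in\R$, consider the polynomial $p(a)=a^\top Qa+b$. When $a\sim\Nc(0,I/d)$,
\begin{equation}\label{eqn:L2}
\E p^2=2\|Q\|_F^2/d^2+(b+\tr Q/d)^2 .
\end{equation}

\begin{lemma}\label{lem:lower}
For each $\theta\in(0,1)$ there is $c_\theta>0$ such that the following holds if $1\le n\le c_\theta k/d$. W.h.p., every such polynomial with $Q$ of rank at most $n$ satisfies $\sum_{j\ge2}p(a_j)^2\ge(1-\theta)k\,\E p^2$.
\end{lemma}

\begin{proof}
We use two standard facts. A class of sets defined by a Boolean combination of a bounded number of polynomial inequalities of bounded degree, with $\ell$ real parameters, has VC dimension $O(\ell)$ \cite{GJ95}. For a class of VC dimension $v$ and $k-1$ i.i.d.\ samples, the largest difference between empirical and true probabilities has expectation $O(\sqrt{v/k})$ \cite[Theorem 8.3.23]{Ver18}.

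Writing $Q=\sum_{i\le n}\beta_iu_iu_i^\top$ shows that the sets $\{a:p(a)^2>y\}$ form a class of VC dimension $O(nd)$. By the second fact and the bounded differences inequality, w.h.p.\ all their empirical probabilities are accurate to within $O(\sqrt{c_\theta})$.

Normalize so that $\E p^2=1$. Gaussian hypercontractivity gives $\E p^4\le81$, so $\E\min\{p^2,Y\}\ge1-81/Y$ for every $Y>0$. Integrating over $y\in[0,Y]$,
\[
\frac1{k-1}\sum_{j\ge2}p(a_j)^2\ge1-\frac{81}Y-O(Y\sqrt{c_\theta}).
\]
Choose $Y$ large and then $c_\theta$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:query}(ii)]
Fix the internal randomness of the algorithm. The probability bounds below are uniform over deterministic algorithms. Let $A=[a_1\ \cdots\ a_k]$, so that
\[
T(u,v)=A\bigl((A^\top u)*(A^\top v)\bigr).
\]
We simulate the algorithm by the process of Lemma~\ref{lem:cond} for $A$, orthonormalizing the queries. The first round queries $(x^{(1)},\mathbf 1)$, which supplies $\sum_ja_j$. A query $(u,v)$ of the algorithm takes the two rounds $(u,0)$ and $(v,(A^\top u)*(A^\top v))$. A further round queries $(\hat x,0)$. After padding with zeros there are $n=\lfloor3ck/d\rfloor$ rounds, and $n\to\infty$. The conditioning on $\inner{x^{(1)},a_1}$ concerns only $g_1$, so it does not change the law of $\Delta$ or of the other Gaussian vectors.

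Let $V_i,W_i$ be the spans after round $i$. We show by induction that $\|P_{V_i}a_1\|\le\eta$ for all $i\le n$. This suffices, since $\hat x\in V_n$. For $i=1$ the norm is $\mu\eta$.

Note that $n/d\le3c\eta^2\le3c$. By the standard bounds for $\chi^2$ variables and for the norms of Gaussian matrices, w.h.p.
\begin{equation}\label{eqn:norms}
\sum_{l=2}^n\inner{g_l,\be_1}^2\le6c\eta^2,\qquad
\|[h_1\ \cdots\ h_n]\|+\|\Delta\|\le1+5\sqrt{3c}.
\end{equation}
Let $\theta>0$ be a small constant and take $3c\le c_\theta$. We work on the event \eqref{eqn:norms} and the event of Lemma~\ref{lem:lower}.

Assume $\|P_{V_i}a_1\|\le\eta$. Every $w\in W_i$ has the form $(p(a_j))_{j\in[k]}$, where $Q=P_{V_i}QP_{V_i}$ has rank at most $n$. Since $|\tr Q|\le\sqrt n\|Q\|_F$,
\[
|p(a_1)|\le\|Q\|_F\bigl(\eta^2+\sqrt n/d\bigr)+|b+\tr Q/d| .
\]
Cauchy--Schwarz, \eqref{eqn:L2} and Lemma~\ref{lem:lower} now give
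\begin{equation}\label{eqn:leverage}
\|P_{W_i}\be_1\|^2=\sup_{0\ne w\in W_i}\frac{\inner{w,\be_1}^2}{\|w\|^2}
\le\frac{\frac{d^2}2(\eta^2+\sqrt n/d)^2+1}{(1-\theta)k}
=\frac{1+o(1)}{2(1-\theta)}\,\eta^2 .
\end{equation}
The last step uses $d\eta^2=k/d\to\infty$ and $\sqrt n=o(k/d)$.

Apply \eqref{eqn:cond} just after the query $q_{i+1}$, when the spans are $V_{i+1}$ and $W_i$. For a unit vector $u\in V_{i+1}$ orthogonal to $q_1=x^{(1)}$, it gives together with \eqref{eqn:norms}
\[
|\inner{u,a_1}|=|\inner{(\Gamma+H^\top-\Xi^\top)u,\be_1}|\le\sqrt{6c}\,\eta+(1+5\sqrt{3c})\|P_{W_i}\be_1\| .
\]
Hence, by \eqref{eqn:leverage},
\[
\frac{\|P_{V_{i+1}}a_1\|^2}{\eta^2}\le\mu^2+\Bigl(\sqrt{6c}+\frac{1+5\sqrt{3c}+o(1)}{\sqrt{2(1-\theta)}}\Bigr)^2 .
\]
Since $\mu^2<1/2$, the right side is below one if $\theta$ and then $c$ are chosen small. This completes the induction.
\end{proof}

\section{Auxiliary Lemmas}

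\begin{proof}[Proof of Lemma~\ref{lem:slice}]
Constants depend only on $b$ and $\Lambda$. By adding independent vectors of weight zero, we may index the sum $S$ by $j\in[n]$, where $n=\max\{k-1,d\}\le d^2$. The seminorm $\|\cdot\|_*$ still refers to the original vectors. Note that $\sqrt n/d\le\etab$.

\emph{Order statistics.} For $J\subset[n]$ of size $i$ and unit vectors $u\in\R^d$, $y\in\R^J$, the sum $\sum_{j\in J}y_j\inner{a_j,u}$ is subgaussian with variance proxy $b^2/d$. Take a union bound over $1/4$-nets for $(u,y)$, of total size $9^{d+i}$, over the at most $(en/i)^i$ sets $J$, and over $i$. With probability at least $1-e^{-d}$, for all $J$ and all unit $u$,
\begin{equation}\label{eqn:sparse}
\sum_{j\in J}\inner{a_j,u}^2=O\Bigl(1+\frac{|J|\log(en/|J|)}d\Bigr).
\end{equation}
On this event, the $i$-th largest of the numbers $\inner{a_j,u}^2$ is $O(1/i+\log(en/i)/d)$.

Let $\ell=\log(en/d)\in[1,d]$ and $i_0=\lceil d/\ell\rceil$. Then $i_0\log(en/i_0)\le4d$, so the sum in \eqref{eqn:sparse} is $O(1)$ whenever $|J|\le3i_0$. Let $J(u)$ index the $i_0$ largest values of $|\inner{a_j,u}|$. Since $\sum_{i\le n}\log^3(en/i)=O(n)$ and $\ell^2=O(n/d)$, for unit $u$ we have
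\begin{equation}\label{eqn:tail}
\sum_{j\notin J(u)}\inner{a_j,u}^6=O\bigl(i_0^{-2}+n/d^3\bigr)=O(n/d^3).
\end{equation}

\emph{Random signs.} Multiplying the $a_j$ by independent random signs $\chi_j$ changes neither their law, nor $\|\cdot\|_*$, nor the event \eqref{eqn:sparse}. So we fix vectors satisfying \eqref{eqn:sparse} and consider the trilinear form
\[
\Psi(x,u,v)=\sum_j\chi_j\lambda_j\inner{a_j,x}\inner{a_j,u}\inner{a_j,v}
\]
on the product of the balls $\etab\|x\|+\|x\|_*\le1$, $\|u\|\le1$ and $\|v\|\le1$.

Fix such a triple and let $J=J(x)\cup J(u)\cup J(v)$. By Cauchy--Schwarz, the terms in $J$ contribute $O(\|x\|_*)=O(1)$. By H\"older's inequality and \eqref{eqn:tail}, the squares of the other terms sum to $O(\|x\|^2n/d^3)$. By Hoeffding's inequality, those terms contribute $O(\|x\|\sqrt n/d)=O(1)$, except with probability $2e^{-10d}$.

Each ball has a $1/6$-net in its own norm of size at most $13^d$, chosen independently of the signs. By trilinearity, the supremum of $|\Psi|$ is at most twice its maximum over the three nets. A union bound over $13^{3d}\le e^{8d}$ triples proves the lemma.
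\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cond}]
Take $\Delta$ independent of $X$. Let $V_i,W_i$ be the spans of the first $i$ queries on each side. For nonzero queries, define
\[
g_i=P^\perp_{W_{i-1}}X^\top q_i+\sum_{l<i}\Delta_{il}w_l,\qquad
h_l=P^\perp_{V_l}Xw_l+\sum_{i\le l}\Delta_{il}q_i .
\]
For a zero query, use a fresh Gaussian vector.

Each query is determined by the past, and orthogonal parts of an isotropic Gaussian are independent. By induction, given the past, the unexplored block $P_V^\perp XP_W^\perp$ is therefore distributed as the same projection of a fresh copy of $X$. So, given the past, the first term of $g_i$ has law $\Nc(0,P^\perp_{W_{i-1}}/d)$. The second term involves entries of $\Delta$ that have not been used before. It is independent of the first and has law $\Nc(0,P_{W_{i-1}}/d)$. Hence $g_i\sim\Nc(0,I/d)$ given the past. The same holds for $h_l$, which proves the mutual independence.

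Let $q_i\ne0$ and $w_l\ne0$. Then $\inner{h_l,q_i}$ equals $\inner{Xw_l,q_i}$ if $l<i$, and $\Delta_{il}$ if $l\ge i$. Therefore, at any stage after $q_i$ has been queried,
\[
(\Gamma+H^\top)q_i=g_i+P_{W_{i-1}}X^\top q_i+\sum_{l\ge i}\Delta_{il}w_l=X^\top q_i+\Xi^\top q_i .
\]
This is the first identity in \eqref{eqn:cond}. Likewise, $\inner{g_i,w_l}$ equals $\inner{X^\top q_i,w_l}$ if $i\le l$, and $\Delta_{il}$ if $i>l$. This gives $(\Gamma^\top+H)w_l=Xw_l+\Xi w_l$, which is the second identity.
\end{proof}

\end{document}
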